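# Leading Large Ad Hoc Teams: Tight Bounds on Grids with Bounded Integer Pairwise Payoffs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that joins a team it cannot reprogram may still lead that team through its own actions. The known algorithm for optimally leading best-response teammates searches a graph whose size is exponential in the number $N$ of agents. This paper studies teams whose common payoff is a sum of pairwise terms on a $d$-dimensional network, such as a grid, with bounded degrees, action sets, memory and payoffs. For integer payoffs, we prove that $k$ leaders can reach only $2^{O(k\log^d T)}$ states in $T$ rounds, however large the team is. For randomly perturbed real payoffs, the same holds with probability at least $1-k/T^3$. An exactly optimal $T$-round plan can then be found in $N\cdot 2^{O(k\log^d T)}$ operations, which is polynomial on a line for fixed $k$.

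We prove matching lower bounds on grids, for memory one and suitable constant bounds on action sets and integer payoffs. One leader can reach $2^{\Omega(\log^d T)}$ states. For $d\ge2$, no algorithm runs in time $N^{O(1)}2^{o(\log^d T)}$ unless the Exponential Time Hypothesis fails. With no deadline, deciding whether one leader can bring the team to its optimum is PSPACE-complete, even on a path.

**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent systems

**General Terms:** Algorithms, Theory

**Keywords:** Ad hoc teamwork, best response, coordination graphs, computational complexity

## 1. INTRODUCTION

Agents are often deployed alongside teammates whose behavior was fixed by someone else. *Ad hoc teamwork* [18] asks how a newcomer should act in such a team. If the teammates adapt to what they observe, the newcomer can *lead* them, by choosing its actions for the responses they will provoke.

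Stone *et al.* [19] formalized this problem for one best-response teammate, and Agmon and Stone [1] extended it to $N$ agents. They asked how much influence an added agent can have, and how it should use that influence. Their algorithm builds a graph on all joint actions, so it is exponential in $N$. In studying teammates with memory, they also looked for ways to bound the reachable part of this graph, and their findings were negative.

Large teams usually have more structure than a general payoff table. Picture a field of sensors in which the value of each sensor's setting depends on the settings of its neighbors, and suppose that we control one of them. In $T$ rounds we have $2^{\Theta(T)}$ plans, and a single action can start a cascade that crosses the field. It would seem that exponentially many outcomes must be compared.

We show that the number of outcomes is far smaller, and that the cause is the teammates' shared payoff. Our results concern pairwise payoffs on networks of dimension $d$, with bounded degrees, action sets, memory and payoffs.

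1. **Influence.** With integer payoffs, $k$ leaders can reach at most $2^{O(k\log^d T)}$ states in $T$ rounds. With randomly perturbed real payoffs, this holds with probability at least $1-k/T^3$ (Theorem 3). A single leader makes $T$ decisions, but the state of the whole team retains only $O(\log^dT)$ bits of them.
2. **Optimal leading.** Under the same conditions, an optimal $T$-round plan can be computed in $N\cdot2^{O(k\log^d T)}$ operations (Theorem 4). Leaders who do not know the payoffs, but can observe and restart the team, need a number of trials independent of $N$ (Corollary 5).
3. **Tightness.** The bound on influence is attained on grids, up to the constant in the exponent (Theorem 8). For one leader and $d\ge2$, the running time is optimal in the same sense under the Exponential Time Hypothesis (Theorem 10).
4. **Leading without a deadline.** Even on a path with one leader, reachability of the optimum is PSPACE-complete, and reaching it can take $2^{\Omega(N)}$ rounds (Theorem 11).

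Items 3 and 4 use memory one and sufficiently large constant bounds on action sets and integer payoffs. They rest on a construction in which one leader imitates a whole team of leaders, with a slowdown exponential in their distance. The constants in our exponents are large, so the results describe asymptotic scaling and do not establish practical running times.

## 2. PROBLEM DESCRIPTION

The $N$ agents are the vertices of a graph $G=(V,E)$ of maximum degree at most $\Delta$. Each agent has at most $q$ actions. As in a pairwise coordination graph [11], the common payoff of a joint action $x$ is

$$M(x)=\sum_{v\in V}M_v(x_v)+\sum_{uv\in E}M_{uv}(x_u,x_v).$$

Every term takes values in $[-W,W]$, and we assume $W,\Delta\ge1$. We write $M^*=\max_xM(x)$.

A set of $k\ge1$ agents are coordinated ad hoc agents, called *leaders*. The others are *followers* with memory $m$. The joint actions $x(1-m),\dots,x(0)$ are given. In round $t\ge1$ the leaders choose freely, and simultaneously each follower $v$ plays the action $a$ that maximizes

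$$\mathrm{sc}_v^t(a)=\sum_{s=t-m}^{t-1}\Big(M_v(a)+\sum_{u:\,uv\in E}M_{uv}(x_u(s),a)\Big).$$

Ties are broken by a fixed order on its actions. For pairwise payoffs, this is the rule of [1]: a best response to the teammates' empirical action frequencies over the last $m$ rounds.

The *state* at round $t$ is $(x(t-m+1),\dots,x(t))$. Let $\mathcal R_t$ be the set of states that the leaders can produce at round $t$, and let $\mathcal R_{\le T}=\bigcup_{t\le T}\mathcal R_t$. As in [1], a round costs $M^*-M(x(t))$, and a *steady cycle* is a cyclic sequence of states that the leaders can sustain.

The ***Finite-Horizon Leading Problem*** (FHL) is the following. Given a team, an initial state and a horizon $T\ge2$, find actions for the leaders that maximize $\sum_{t=1}^TM(x(t))$, or equivalently minimize the total cost.

**Definition.** A team has *dimension $d$*, with constant $\kappa$, if for every $j\ge1$ at most $k\kappa j^d$ agents lie within distance $j$ of the set of leaders. Here $d$ is a positive integer.

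Every subgraph of the grid $\mathbb Z^d$ qualifies, wherever the leaders stand. We consider two kinds of payoffs.

- **Integer payoffs.** All terms take integer values.
- **Smoothed payoffs.** The edge terms are arbitrary and fixed. The numbers $M_v(a)$ are independent random variables in $[-W,W]$, each with density at most $\phi$. This includes arbitrary payoffs with a small constant amount of uniform noise added to each $M_v(a)$.

The parameters $\Delta,q,W,m,d,\kappa,\phi$ are constants, and $O(\cdot)$ may depend on them. It never depends on $N$, $k$ or $T$. Logarithms are binary, and $[P]$ is $1$ if $P$ holds and $0$ otherwise.

## 3. LEADING A NETWORKED TEAM

We first show that followers far from the leaders can seldom change their behavior. We then find a barrier around the leaders whose entire history has a short description.

Components of $G$ without a leader evolve in only one way. They do not affect $|\mathcal R_t|$, and we omit them in Sections 3.1 and 3.2.

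### 3.1 Counting Switches

Agent $v$ *switches* in round $t\ge2$ if $x_v(t)\ne x_v(t-m-1)$. An agent that never switches repeats a pattern of period $m+1$. Let $n_v$ be the number of switches of $v$ in rounds $2,\dots,T$.

Fix $0<\delta\le1$. A follower is *decisive* if, for every possible record of its neighbors' last $m$ actions, its best action outscores each other action by at least $\delta$. Leaders are not counted as decisive.

With integer payoffs, we may assume that all followers are decisive for $\delta=1/q$. To arrange this, rank each follower's actions $0,1,\dots$ in tie-breaking order, and subtract $\mathrm{rank}(a)/(mq)$ from $M_v(a)$. This changes no decision, gives every decision a margin of at least $1/q$, and increases $W$ by at most one.

The *level* $h(v)$ is the least number of decisive followers on a path from a leader to $v$, including $v$ itself. If all followers are decisive, it is the distance to the leaders. The level $h(e)$ of an edge is the smaller level of its endpoints. The definition gives two facts.

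- **(L1)** If $v$ is not decisive, its neighbors have level at least $h(v)$. Its edges therefore have level $h(v)$.
- **(L2)** If $v$ is decisive, its neighbors have level at least $h(v)-1$. Its edges therefore have level $h(v)$ or $h(v)-1$.

Set

$$\theta=\frac{\delta}{4mW\Delta},\qquad \rho=\frac1{1+\theta},\qquad \gamma=\frac{4m(m+1)W(\Delta+1)}{\delta}.$$

The next lemma adapts the weighted energy method for majority dynamics [13, 7, 20] to teams with leaders.

**Lemma 1.** *Let $\omega(0),\omega(1),\dots$ be positive numbers whose consecutive ratios lie in $[\rho,1/\rho]$. Whatever the leaders play,*

$$\sum_{v\text{ decisive}}\omega(h(v))\,n_v\le\gamma\Big(\sum_{v\in V}\omega(h(v))+kT\omega(0)\Big).$$

*Proof.* For $t\ge1$, let $s,s'$ range over $\{t-m,\dots,t\}$ and define

$$\Phi_v(t)=m\sum_sM_v(x_v(s)),\qquad \Phi_{uv}(t)=\sum_{s\ne s'}M_{uv}(x_u(s),x_v(s')),$$

$$\Phi(t)=\sum_v\omega(h(v))\Phi_v(t)+\sum_e\omega(h(e))\Phi_e(t).$$

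Each edge has the level of one of its endpoints, so

$$|\Phi(t)|\le m(m+1)W(\Delta+1)\sum_v\omega(h(v)).\tag{1}$$

Fix $t\ge2$. For an agent $v$ and an edge $e=uv$, put

$$g_v=m\big(M_v(x_v(t))-M_v(x_v(t-m-1))\big),$$

$$g_{v,e}=\sum_{s=t-m}^{t-1}\big(M_{uv}(x_u(s),x_v(t))-M_{uv}(x_u(s),x_v(t-m-1))\big).$$

These quantities have absolute value at most $2mW$, and they vanish unless $v$ switches. We have $\Phi_v(t)-\Phi_v(t-1)=g_v$. In $\Phi_e(t)-\Phi_e(t-1)$, the pairs with both rounds in $\{t-m,\dots,t-1\}$ cancel, leaving $g_{u,e}+g_{v,e}$. Hence $\Phi(t)-\Phi(t-1)$ is the sum over agents $v$ of

$$\omega(h(v))\,g_v+\sum_{e\ni v}\omega(h(e))\,g_{v,e}.\tag{2}$$

For a follower,

$$g_v+\sum_{e\ni v}g_{v,e}=\mathrm{sc}_v^t(x_v(t))-\mathrm{sc}_v^t(x_v(t-m-1))\ge0.\tag{3}$$

There are three cases.

- If $v$ is a follower that is not decisive, all weights in (2) are equal by (L1). So (2) is nonnegative.
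- If $v$ is decisive and switches, then (3) is at least $\delta$. By (L2), each edge weight in (2) differs from $\omega(h(v))$ by at most $\theta\omega(h(v))$. So (2) is at least $\omega(h(v))(\delta-2mW\Delta\theta)=\omega(h(v))\delta/2$.
- If $v$ is a leader, then (2) is at least $-2mW(\Delta+1)\omega(0)$.

Summing over agents and rounds gives

$$\Phi(T)-\Phi(1)\ge\frac\delta2\sum_{v\text{ decisive}}\omega(h(v))n_v-2mW(\Delta+1)kT\omega(0).$$

Together with (1), this proves the lemma. □

A first consequence needs no assumption on dimension: in a steady cycle, switching dies out exponentially with distance from the leaders.

**Corollary 2.** *With integer payoffs, in any steady cycle, the followers at distance at least $r\ge1$ from the leaders together make at most $\gamma k\rho^r$ switches per round on average.*

*Proof.* Apply Lemma 1 along the cycle with $\omega(j)=\rho^{\max(0,r-j)}$. Divide by $T$ and let $T\to\infty$. □

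### 3.2 The Size of the Reachable Graph

**Theorem 3.** *Consider a team of dimension $d$ with $k$ leaders, and let $T\ge2$. With integer payoffs,*

$$|\mathcal R_{\le T}|\le2^{O(k\log^dT)}.$$

*With smoothed payoffs, the same bound holds with probability at least $1-k/T^3$, simultaneously for all initial states.*

*Proof.* The margin $\delta$ will be a constant in both cases. Define

$$R=\Big\lceil\frac{\log T}{\log(1+\theta)}\Big\rceil,\qquad B=\sum_{v\in V}\rho^{\max(0,\,h(v)-2R)}.$$

Then $\log T\le R=O(\log T)$ and $T\rho^R\le1$. At most $B$ agents have level at most $2R$. In particular, $k\le B$.

*Step 1: some layer has few switches.* Let $D_j$ be the set of decisive followers of level $j$. Apply Lemma 1 with $\omega(j)=\rho^{\mathrm{dist}(j,[R,2R])}$. The right-hand side is at most $\gamma(B+k)\le2\gamma B$. The layers $D_R,\dots,D_{2R}$ all have weight one. So in every play there is a $j\in[R,2R]$ such that the agents of $D_j$ together switch at most

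$$n=\lfloor2\gamma B/(R+1)\rfloor$$

times. The choice of $j$ may depend on the play.

*Step 2: this layer has few possible histories.* A follower's actions up to round $1$ are fixed by the initial state. Its later actions are determined by the rounds in which it switches and the actions it plays in those rounds. There are at most $2^{|D_j|+n}$ ways to assign switch counts, totaling at most $n$, to the agents of $D_j$. For fixed $j$, the number of histories of $D_j$ with at most $n$ switches is therefore at most

$$2^{|D_j|+n}(Tq)^n=2^{O(B)}.$$

Here we used $|D_j|\le B$ and $n\log T\le2\gamma B$.

*Step 3: the layer determines everything beyond it.* Let $X_j=\{v:h(v)\ge j\}\setminus D_j$. This set contains no leader. By (L1) and (L2), all neighbors of its members lie in $X_j\cup D_j$. By induction on the round, the history of $D_j$ determines the history of $X_j$.

To specify the state at a given round $t\le T$, it remains to give the last $m$ actions of the agents of level below $j$. There are at most $q^{mB}$ possibilities. Summing over $j$ and $t$,

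$$|\mathcal R_{\le T}|\le(T+1)(R+1)\,2^{O(B)}.\tag{4}$$

*Step 4: bounding $B$.* Suppose that

$$\text{for all }j\ge2R,\text{ every agent of level at most }j\text{ is within distance }2j\text{ of the leaders.}\tag{5}$$

Then

$$B\le\sum_{i\ge0}\rho^i\,k\kappa(4R+2i)^d=O(kR^d),$$

and (4) gives the theorem. With integer payoffs, level equals distance, so (5) holds.

Now consider smoothed payoffs. Fix a follower $v$, two of its actions $a\ne a'$, and a record of its neighbors' actions. The score difference is $m(M_v(a)-M_v(a'))$ plus a constant. It lies in $(-\delta,\delta)$ with probability at most $2\delta\phi$. So $v$ fails to be decisive with probability at most $p=2\delta\phi q^{m\Delta+2}$, and these events are independent across followers. Choose the constant $\delta$ so that $p\le(4\Delta)^{-2}$.

At most $k\Delta^\ell$ simple paths consist of a leader followed by $\ell$ followers. On any one of them, at least half the followers fail to be decisive with probability at most $2^\ell p^{\ell/2}\le(2\Delta)^{-\ell}$. The probability that this happens on some such path with $\ell\ge4R$ is at most

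$$\sum_{\ell\ge4R}k2^{-\ell}\le 2k/T^4\le k/T^3.$$

A path attaining $h(v)$ can be taken to be simple, with no leader after its first vertex. So outside this event, every agent at distance $\ell\ge4R$ has level greater than $\ell/2$. This proves (5), and the event does not depend on the initial state. □

The theorem allows the leaders to affect agents much farther away than $\log T$, as they do when they start a cascade. It bounds the number of different effects they can choose among.

### 3.3 Algorithm for Solving the FHL Problem

Algorithm 1 explores the graph of [1] forward from the initial state, merging plans that reach the same state in the same round. It does not need to find the layers used in the proof.

**Algorithm 1** LeadNetwork

```
1: Layer[0] ← {initial state}, with value 0 and the empty plan
2: for t = 1, ..., T do
3:    for each state s in Layer[t−1] and each joint action a of the leaders do
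4:       x ← a together with the followers' best responses to s
5:       s' ← s with its oldest joint action removed and x appended
6:       offer s' to Layer[t], with value(s) + M(x) and plan(s) followed by a
7:       keep only the best offer for s'
8: return the plan of a state of maximum value in Layer[T]
```

**Theorem 4.** *Algorithm 1 solves FHL exactly. On teams of dimension $d$ with integer payoffs, it uses $N\cdot2^{O(k\log^dT)}$ arithmetic and pointer operations. With smoothed payoffs, it meets this bound with probability at least $1-k/T^3$.*

*Proof.* Future play depends only on the current state and the leaders' future actions. By induction, Layer[$t$] is $\mathcal R_t$, and it stores a best plan for reaching each of its states.

Store each layer in a trie and the plans as back pointers. Lines 4–7 then take $O(N)$ operations. They are executed at most $Tq^k|\mathcal R_{\le T}|$ times, and Theorem 3 applies. □

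The function $M$ in line 6 may be replaced by any other objective, at the cost of evaluating it. This covers a leader who knows that its teammates' model of the task is out of date. The search can also be run without a model.

**Corollary 5.** *Suppose the leaders know only their own action sets, $m$ and $T$. Suppose also that they observe joint actions and payoffs, and can restart the team from its initial state. Whenever the bound of Theorem 3 holds, they can find an optimal plan in $2^{O(k\log^dT)}$ trials of at most $T$ rounds each.*

*Proof.* Implement each execution of lines 4–6 by restarting, replaying plan($s$), playing $a$, and observing the result. □

## 4. LEADING THROUGH A RELAY

Lemma 1 suggests that repeated control at distance $r$ should cost time exponential in $r$. We now show that, in suitable teams, this much time buys full control. From here on, $m=1$.

### 4.1 One Leader Can Imitate Many

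A follower copies one neighbor, regardless of the others, if their shared term is large enough. A long chain of such followers needs geometrically shrinking terms, which bounded integer payoffs do not allow. Our relay restores the strength of the signal at each stage. A weak input moves an agent along a track in many small steps, and the position it reaches drives a strong output.

Fix an integer $b\ge1$, a finite set $Y$ of *messages*, and an integer $\Lambda\ge0$. Let

$$\mathcal A=\{1,\dots,46\}^b\times Y,\qquad\lambda=2(6b+\Lambda)+1,\qquad K=2|\mathcal A|+\lambda.$$

**The track.** For each $a\in\mathcal A$, the graph $\Gamma$ contains a path $\mathrm{hub}(a)$ with vertices $(a,a')$, $a'\in\mathcal A$. Write $\bar a=(a,a)$. For each unordered pair $a\ne a'$, a *corridor* joins $(a,a')$ to $(a',a)$. This is a path of length $\lambda$ with new interior vertices.

The graph $\Gamma$ has maximum degree at most three, so each vertex has at most $45$ others within distance four. Greedy coloring gives a map $\chi:\Gamma\to\{1,\dots,46\}$ under which distinct vertices within distance four have different colors. Define

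$$U(z,a)=\max\{0,\ \lambda-\mathrm{dist}(z,\mathrm{hub}(a))\}.$$

This function takes values in $[0,\lambda]$ and changes by at most one along an edge of $\Gamma$.

**The agents.** Take a rooted tree in which each node has at most $b$ children. Each node $v$ has a *register* $s_v$ with action set $\mathcal A$. The last coordinate of its action is its message. The root register is the leader.

Each other node also has a *slider* $p_v$ and an *anchor* $p'_v$, whose actions are the vertices of $\Gamma$. We use an agent's name for its action. If $v$ is the $c$-th child of $u$, the payoff includes

$$6\,[\chi(p_v)=s_u^{(c)}]+(\lambda+1)\,[\mathrm{dist}(p_v,p'_v)\le2]+[p_v=p'_v]+U(p_v,s_v).\tag{6}$$

The relay may be part of a larger team. Sliders and anchors then appear in no further terms. For each register, we require that changing its action changes the sum of its further terms by at most $\Lambda$.

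Given a message for each node, define the *rest position* from the leaves upward. Register $s_v$ holds its message, its $c$-th coordinate is the color of its $c$-th child's slider, and $p_v=p'_v=\bar s_v$. Unused coordinates and the root's message are fixed arbitrarily. At rest, every term in (6) attains its maximum.

**Lemma 6.** *Let the tree have depth $r$, and let $L=2K^r$. For each non-root node $v$, let $(y^v_i)_{i\in\mathbb Z}$ be messages with $y_i^v=y_0^v$ for $i\le1$. Start the relay at rest with messages $y_0^v$. The leader has a plan under which, in every round $t\ge0$, the message of every such $v$ belongs to*

$$\{y^v_{i-1},y^v_i,y^v_{i+1}\},\qquad i=\lfloor t/L\rfloor.$$

*The plan works whatever the agents outside the relay do. If all the sequences are eventually constant, the relay eventually stays at rest with their final values.*

*Proof.* Let $v$ be the $c$-th child of $u$. We first establish three rules.

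**(R1)** $p'_v(t+1)=p_v(t)$.

This is immediate from (6).

**(R2)** If $z$ is within distance two of $p'_v(t)$ and $\chi(z)=s_u^{(c)}(t)$, then $p_v(t+1)=z$.

Write $U_0=U(z,s_v(t))$. The score of $z$ is at least $\lambda+7+U_0$. Any other vertex within distance two of $p'_v(t)$ is within distance four of $z$. It has a different color, so it scores at most $\lambda+2+U_0+4$. Every remaining vertex scores at most $6+\lambda$.

**(R3)** If $p_v(t)$ lies in $\mathrm{hub}(a)$, in $\mathrm{hub}(a')$, or in the corridor between them, then $s_v(t+1)\in\{a,a'\}$. We allow $a=a'$, in which case there is no corridor.

At such a position, $U$ is at least $\lambda/2$ for one of $a,a'$, and it is zero for every action outside $\{a,a'\}$. The register's other terms vary by at most $6b+\Lambda<\lambda/2$.

We construct the plan from the leaves upward. For a node $v$ at depth $\ell$, we define a sequence $(a^v_j)_{j\in\mathbb Z}$ in $\mathcal A$. Unless $v$ is the root, we also define a walk $(z_j^v)_{j\in\mathbb Z}$ in $\Gamma$, which may pause.

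- The $c$-th coordinate of $a^v_j$ is $\chi(z_j^w)$, where $w$ is the $c$-th child of $v$. Its message is $y^v_{\lfloor j/K^{r-\ell}\rfloor}$.
- The walk satisfies $z^v_{iK}=\bar a^v_i$. Between indices $iK$ and $(i+1)K$, it moves from $\bar a_i^v$ to $\bar a_{i+1}^v$ within their hubs and corridor, for which $K$ steps suffice. It stays still if $a^v_i=a^v_{i+1}$.

All these sequences have their initial rest values at indices $j\le1$. The leader plays $a^{\mathrm{root}}_{\lfloor t/2\rfloor}$ in round $t$. We claim that, for every node $u$ at depth $\ell$ and every $t\ge0$,

$$s_u(t)\in\{a^u_i,a^u_{i+1}\},\qquad i=\Big\lfloor\frac{t-2\ell}{2K^\ell}\Big\rfloor.\tag{7}$$

This holds at the root. Assume it for $u$, and let $v$ be a child of $u$. For $t\ge0$, choose $j(t)\in\{i,i+1\}$ with $s_u(t)=a^u_{j(t)}$. For $t=-1,-2$, let $j(t)$ be the negative index $i$ given by the formula in (7). Since $2K^\ell\ge2$, we have $|j(t)-j(t-2)|\le2$ for all $t\ge0$.

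At $t=0$ the rest position satisfies

$$p_v(t)=z^v_{j(t-1)},\qquad p'_v(t)=z^v_{j(t-2)}.$$

If these identities hold at $t$, then $z^v_{j(t)}$ is within distance two of the anchor and has the color requested by $s_u(t)$. By (R1) and (R2), they hold at $t+1$, and hence always.

For $t\ge-1$, put $I=\lfloor(t-2\ell)/(2K^{\ell+1})\rfloor$. Then $IK\le j(t)\le(I+1)K$, so (R3) gives $s_v(t+2)\in\{a^v_I,a^v_{I+1}\}$. This is (7) for $v$ in all positive rounds. In round $0$ it holds by the choice of initial state.

By (7), the message of $u$ is $y^u_{i'}$ or $y^u_{i'+1}$, where $i'=\lfloor(t-2\ell)/L\rfloor$. Since $2\ell\le L$, the first assertion follows. If the messages are eventually constant, all the sequences $a^v$ and $z^v$ eventually equal their final rest values. This proves the last assertion. □

### 4.2 Reaching Many States on a Grid

A *grid team* is a team with memory one and integer payoffs whose graph is a subgraph of $\mathbb Z^d$. The next lemma converts our constructions into grid teams.

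**Lemma 7.** *Suppose the agents are assigned to points of $\mathbb Z^d$ so that neighbors go to adjacent points, each point receives $O(1)$ agents, and each leader is alone at its point. Then there is a team on a subgraph of $\mathbb Z^d$ with the same plays and payoffs. Its action sets and terms remain bounded, and integer terms remain integer.*

*Proof.* Merge the followers at each point into one agent whose action is the tuple of their actions. They share no edge, so the score of a tuple is the sum of their scores. Lexicographic tie-breaking reproduces their individual choices. □

Our trees will have their nodes at points of $\mathbb Z^d$, called *sites*, with each child adjacent to its parent. We place the register and anchor of site $z$ at $2z$. We place its slider at $z+z'$, where $z'$ is the parent site. This placement meets the conditions of Lemma 7.

**Theorem 8.** *For every $d\ge1$ there are constants $q,W$ with the following property. For every $k$ and all sufficiently large $T$, some grid team in $\mathbb Z^d$ with $k$ leaders has $|\mathcal R_T|\ge2^{\Omega(k\log^dT)}$.*

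*Proof.* Use the sites $\{0,\dots,r\}^d$, rooted at the origin. The parent of a site is obtained by decreasing its last nonzero coordinate by one. This tree has depth $dr$ and at most $d$ children per node.

Take $Y=\{0,1\}$ and $\Lambda=0$. Let $y_i^v=0$ for $i\le1$, and let $y_i^v$ be any chosen bit for $i\ge2$. By Lemma 6, all chosen bits are displayed from round $6K^{dr}$ onward. Thus $|\mathcal R_T|\ge2^{(r+1)^d-1}$ whenever $T\ge6K^{dr}$. Choose the largest such $r$, take $k$ disjoint copies, and apply Lemma 7. □

## 5. ON THE TIME COMPLEXITY OF LEADING

A large reachable set does not by itself make planning hard. In this section we give computational lower bounds, first with a deadline and then without one.

### 5.1 Leading with a Deadline

The proof of Theorem 3 leaves room for about $\log^{d-1}T$ switches on the barrier, each conveying $\log T$ bits through its timing. Our reduction uses all of this capacity. The leader encodes a truth assignment in the times at which it sends a few signals, and distant followers decode and check it.

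Those followers form a circuit that is used only once. Its sources are one-bit messages of registers, each with one outgoing arc. Its gates have fan-in and fan-out at most two. The gate types are OR, with one or two inputs, AND, and $\mathrm{BUT}(u,w)=u\wedge\neg w$. A gate with no outgoing arc is given one with no head.

Each gate $g$ and each arc $e$ is a follower with actions $\{0,1\}$, initially $0$. An arc $e$ from $g$ to $g'$ contributes

$$x_e(6x_g-3)+2\varepsilon_ex_ex_{g'}.$$

Here $\varepsilon_e=-1$ for the negated input of a BUT gate, and $\varepsilon_e=1$ otherwise. The second summand is omitted if $e$ has no head. An AND gate also contributes $-3x_g$, and every other gate contributes $-x_g$. The relay can support these terms with $\Lambda=6$.

**Lemma 9.** *Let $f_g(t)$ be the Boolean function of gate $g$, evaluated on its predecessors in round $t$. Then $x_g(0)=x_g(1)=0$, and*

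$$x_g(t+2)=x_g(t)\vee f_g(t)\qquad(t\ge0).$$

*Proof.* An arc's gain from playing $1$ is within $2$ of $6x_g-3$. Hence $x_e(t+1)=x_g(t)$.

In a gate's gain from playing $1$ in round $t+2$, the incoming arcs and its own term contribute an odd number that is at least $-3$. This number is positive exactly when $f_g(t)=1$. Each outgoing arc adds $6x_g(t)$, which gives the recurrence. In round $1$ the gain is negative, since all arcs start at $0$. □

The Exponential Time Hypothesis (ETH) [10] implies that 3-SAT on $n$ variables cannot be decided in time $2^{o(n)}$.

**Theorem 10.** *For every $d\ge2$ there are constants $q,W$ such that, under ETH, FHL for one-leader grid teams in $\mathbb Z^d$ cannot be solved in time $N^{O(1)}2^{o(\log^dT)}$.*

*Proof.* Let $\psi$ be a 3-CNF formula. After removing repeated clauses and adding unused variables, it has $n=r^d$ variables and $O(n^3)$ clauses. Divide the variables into $r^{d-1}$ blocks of size $r$. Identify the assignments to a block with the integers $0\le a<2^r$.

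*The circuit.* Use the tree of Theorem 8, with $\Lambda=6$ and all messages initially $0$. Here $L=2K^{dr}$. The face $z_1=r$ has at least $r^{d-1}+1$ sites. Choose one source on it for each block, and one for a clock.

The source of block $j$ feeds an OR gate $F_j$. The clock source feeds a chain of OR gates $C_0\to C_1\to\dots\to C_{2^r}$. We call the arcs $C_a\to C_{a+1}$ *slow*. Define

$$Z_{j,a}=\mathrm{BUT}(C_a,F_j)\wedge\mathrm{BUT}(F_j,C_{a+1}).$$

This gate will detect that $F_j$ turned on between $C_a$ and $C_{a+1}$.

For variable $i$ in block $j$, let $P_i$ be the OR of those $Z_{j,a}$ for which $a$ makes $i$ true. Let $Q_i$ be the OR of the remaining $Z_{j,a}$. The two literals of variable $i$ are represented by $\mathrm{BUT}(P_i,Q_i)$ and $\mathrm{BUT}(Q_i,P_i)$. A circuit of AND and OR gates evaluates $\psi$ on these literals, ending in a gate OUT.

Reduce large fan-in and fan-out by binary trees of gates. The resulting circuit has size $2^{O(r)}$.

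*The layout.* Put the gates on consecutive sites $(r,r+1,0,\dots,0)$, $(r,r+2,0,\dots,0)$, and so on. Each gate has its own site, except that $P_i$, $Q_i$ and their two literal gates share one.

Choose an integer $S=2^{O(r)}$ that bounds $L$, the number of arcs, and all distances between sites of gates and sources. Let $J=9S^2$. Number the arcs $e=1,2,\dots$. Give arc $e$ height $J+e$ if it is slow, and height $e$ otherwise.

Route each arc between different sites in three parts. Increase the first coordinate by the arc's height, follow a shortest path within that hyperplane, and return to the head along the first coordinate. Subdivide the arc by a one-input OR gate at each interior site of its route.

The heights are distinct, so each site lies on at most one middle part. It lies on $O(1)$ first and last parts. Each site therefore holds $O(1)$ gates. By Lemma 9, a slow arc has delay between $4J$ and $4J+6S$, and any other arc has delay at most $6S$.

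*If OUT ever plays $1$, then $\psi$ is satisfiable.* Restrict attention to the rounds of the parity in which OUT plays $1$. By Lemma 9, every gate is nondecreasing along these rounds. So $(P_i,Q_i)$ cannot take both values $(1,0)$ and $(0,1)$.

The arcs from $P_i$ and $Q_i$ to their literal gates were not subdivided. Hence at most one of the two literal gates turns on in these rounds. The literals that turn on are therefore consistent, and they include a literal from every clause.

*If $\psi$ is satisfiable, the leader can turn OUT on permanently.* Say that a source or gate *fires in* $[t_1,t_2]$ if it is $0$ before $t_1$ and $1$ from $t_2$ onward. For any $\tau\ge L$, Lemma 6 lets the leader make a source fire in $[\tau,\tau+3L]$, by taking $y_i=[\,i>\lceil\tau/L\rceil\,]$. For $\tau=L$, this source fires in $[L,3L]$. These choices can be made for all sources at once.

Let $(a_j)$ be a satisfying assignment. Make the clock source fire in $[L,3L]$, and use $\tau=4Ja_j+2J$ for block $j$. Apart from $4J$ for each slow arc, the delays along any path total at most $6S^2$, and $6S^2+3L\le J$. At the inputs of the BUT gates, the copies of $C_a$ and $F_j$ therefore fire in

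$$[4Ja,\ 4Ja+J]\qquad\text{and}\qquad[4Ja_j+2J,\ 4Ja_j+3J],$$

respectively. These intervals are at least $J\ge2$ apart.

By Lemma 9, $\mathrm{BUT}(C_a,F_j)$ turns on permanently if $a\le a_j$, and never turns on otherwise. The same holds for $\mathrm{BUT}(F_j,C_{a+1})$ with the condition $a\ge a_j$. So among the gates $Z_{j,a}$, exactly those with $a=a_j$ turn on. It follows that OUT is on from round $T_0=4J(2^r+1)$ onward.

*The reward.* Let $B_0=2^{O(r)}$ be the sum of the maximum absolute values of all terms so far. Attach to OUT a chain of $2B_0$ one-input OR gates, along the first coordinate. Let $T_1=T_0+4B_0+1$ and $T=4T_1$.

The new terms total $0$ when all new agents are off, and $8B_0+3$ when they and OUT are all on. They never total less than $-(8B_0+3)$.

If $\psi$ is unsatisfiable, the chain stays off and every plan earns at most $B_0T$. If $\psi$ is satisfiable, the plan above has the whole chain on from round $T_1$. It earns at least

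$$(8B_0+3)(3T_1-T_1)-B_0T\ge3B_0T.$$

Finally, place the gates of site $z$ at $2z$. Place an arc between different sites $z,z'$ at $z+z'$. Place an arc within site $z$, or one leaving $z$ with no head, at $2z+(1,0,\dots,0)$. Lemma 7 then gives a grid team with constant $q$ and $W$.

The construction takes time $2^{O(r)}$, and $N,T\le2^{O(r)}$. An algorithm with the stated running time would decide $\psi$ in time $2^{O(r)+o(r^d)}$. Since $d\ge2$, this is $2^{o(n)}$. □

### 5.2 Leading without a Deadline

On a path with one leader, Theorem 4 is polynomial in $N$ and $T$. Removing the deadline makes this case intractable.

For a directed graph $H$, an *$H$-word* is a sequence of vertices in which every consecutive pair is an arc. We use the following theorem of Wrochna [22, Theorem 3]. There is a fixed $H$ for which it is PSPACE-complete to decide whether one given $H$-word can be transformed into another of the same length by changing one letter at a time, passing only through $H$-words.

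**Theorem 11.** *There are constants $q,W$ for which the following hold for teams on a path, with one leader, memory one and integer payoffs.*

*(a) Deciding whether a joint action of payoff $M^*$ is reachable is PSPACE-complete. It is also PSPACE-hard to decide whether the best reachable steady cycle has average cost $0$ or at least $1$.*

*(b) There are arbitrarily large teams in which $M^*$ is reachable, but only after $2^{\Omega(N)}$ rounds.*

*Proof.* For membership in PSPACE, compute $M^*$ by dynamic programming, guess a play one round at a time, and apply Savitch's theorem.

For hardness, let $\alpha$ and $\beta$ be the initial and target $H$-words, with positions $2,\dots,n+1$. Take a relay on the sites $0,1,\dots,\lceil n/2\rceil$, with $\Lambda=5$. The message of site $j\ge1$ is a pair of letters $(y_{2j},y_{2j+1})$.

Each position $i$ has a *command* $c_i$. For odd $i$, the command is $y_i$ itself. For even $i$, it is the action of a new follower with the term $3[c_i=y_i]$. Add followers $u_i$ whose actions are letters, together with the terms

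$$4[(u_i,u_{i+1})\in H],\qquad2[u_i=c_i],\qquad[u_i=\beta_i].$$

Since $3>2$, each even command copies its message with a delay of one round. Initially the relay is at rest, and the messages, the commands and the word $u$ all equal $\alpha$.

Place $u_i$ at point $i$, and each even command $c_i$ at point $i+1$. Lemma 7 gives a team on a path with $O(n)$ agents.

All terms are maximized simultaneously when the relay is at rest and the messages, the commands and $u$ equal $\beta$. Hence every joint action of payoff $M^*$ has $u=\beta$.

Suppose $\alpha$ can be transformed into $\beta$. Apply Lemma 6 to the sequence of intermediate words, holding each for five indices and the last forever. During the transition between consecutive words $w,w'$, the command word belongs to $\{w,w'\}$. Between transitions it is constant for at least $3L-1$ rounds.

Whenever both $u$ and the command word belong to $\{w,w'\}$, each commanded letter satisfies all constraints with its neighbors. Since $2>1$, that letter is the unique best response. Thus $u$ follows the commands, and the team reaches $M^*$ and stays there.

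Conversely, consider any play, and set $u(-1)=\alpha$. Let $w(t)$ be the word with letter $u_i(t)$ at positions $i\equiv t\pmod2$, and letter $u_i(t-1)$ elsewhere. We show by induction that $w(t)$ is an $H$-word obtainable from $w(0)=\alpha$.

In passing to $w(t+1)$, each position $i\equiv t+1$ best responds to its neighbors in $w(t)$. Its old letter satisfies all its constraints. Violating one loses $4$ and gains at most $3$, so the new letter satisfies them too. These positions are pairwise nonadjacent, so the changes can be made one at a time.

If $u(t)=\beta$, then $w(t)$ and $\beta$ are $H$-words that agree at all positions of one parity. The remaining letters can again be changed one at a time, so $\beta$ is obtainable from $\alpha$. If it is not obtainable, every reachable joint action therefore has cost at least $1$. This proves (a).

For (b), let $H$ have two vertices and all four arcs, and fix $\alpha$. Each $u_i$ now always follows its command, so the dynamics do not depend on $\beta$. For each of the $2^n$ targets $\beta$, the optimum is reachable. By Theorem 3, only $T^{O(1)}$ words can occur within $T$ rounds. Some target therefore needs $2^{\Omega(n)}$ rounds. □

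## 6. LEADING UNDER WEAKER ASSUMPTIONS

We close by showing that four of our assumptions cannot simply be dropped.

**Proposition 12.** *With one leader, memory one, two actions per agent and dimension one, each of the following changes allows $|\mathcal R_T|=2^{\Omega(T)}$:*

*(a) followers have individual payoffs;*

*(b) the bounded pairwise terms are arbitrary real numbers, with no perturbation;*

*(c) the bounded integer terms may involve three agents.*

*If instead only the dimension assumption is dropped, FHL is NP-hard for one leader, memory one, integer payoffs, suitable constants $\Delta,q,W$, and $T$ given in unary.*

*Proof.* Take binary agents $x_0,\dots,x_T$ in a line, with leader $x_0$. For (a), give follower $i$ the payoff $[x_i=x_{i-1}]$. For (b), use $M=\sum_i2^{-i}[x_i=x_{i+1}]$. In both cases each follower copies its predecessor, so the state records all the leader's actions.

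For (c), add binary followers $c_i,c'_i$ with terms $2[c_i=c'_i]+c_i[x_i=x_{i+1}]$. Start with $c_i=[i\text{ even}]$ and $c'_i=1-c_i$. These two agents exchange values every round, so $c_i(t)=1$ exactly when $t\equiv i\pmod2$. In those rounds, $x_{i+1}(t+1)=x_i(t)$. The state therefore records every action the leader takes in an even round.

For the last claim, take a formula on $n$ variables and a relay on a balanced binary tree with $2n$ leaves. Let the leaves feed the gates $P_i,Q_i$ of Theorem 10 directly. Keep the literal gates, the formula circuit and the reward chain, and omit the clock and the layout. The tree has depth $O(\log n)$, so $L$, $N$ and $T$ are polynomial in $n$. The same reward argument separates satisfiable from unsatisfiable formulas. □

## 7. RELATED WORK

Stone *et al.* [19] introduced the problem of leading one best-response teammate. Agmon and Stone [1] introduced the model with several teammates, its graph representation, and optimal steady cycles. Their NP-hardness reduction uses action sets and memory that grow with the input. Here both are constant, and the team grows. Algorithm 1 is ordinary dynamic programming on their graph; the new part is the bound on how much of that graph it visits.

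Several papers study a strategic agent facing learners in a normal-form game. Vundurthy *et al.* [21] construct strategies against fictitious players, and Assos *et al.* [4] prove hardness of optimizing against one. Ahmadi *et al.* [2] give a dynamic program against a limited-memory learner. Zhang *et al.* [23] give controllability conditions for continuous-time regularized learners.

On networks, Como *et al.* [6] study which players to pin in order to move a supermodular game to its highest equilibrium. Akutsu *et al.* [3] show that finite-horizon control of general Boolean networks is NP-hard. Qu *et al.* [16] use the decay of influence in discounted networked control to learn approximate local policies. Our algorithm is exact, and it needs no monotonicity, discounting or weak coupling. Boodaghians *et al.* [5] apply smoothed analysis to network coordination games, with the aim of finding an equilibrium.

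The closest technical work concerns symmetric threshold networks. Their energy functions go back to Goles and Olivos [9] and Poljak and Sůra [15]; see [8] for versions with memory. Moran [13] and Ginosar and Holzman [7] used spatially decaying weights to study majority dynamics on graphs of slow growth. Tamuz and Tessler [20] used such weights to bound each agent's number of changes. Lemma 1 borrows this method, and adds leaders and followers with arbitrarily small margins. Šíma and Wiedermann [17] showed that symmetric networks reading an input stream recognize only a proper subclass of the regular languages. We know of no earlier bound like Theorem 3 on the reachable set of a controlled network.

Describing a boundary by the times of its few changes is an idea from the theory of bounded-change cellular automata; see Ollinger and Theyssier [14]. There the bound on changes is part of the model. Here agents near a leader may change in every round, and a suitable boundary must be shown to exist. The circuits of Section 5.1 follow the tradition of simulating circuits by symmetric local dynamics, as in Moore [12]. Theorem 11 takes its source of hardness from Wrochna [22].

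## 8. CONCLUSIONS AND FUTURE WORK

For pairwise teams of dimension $d$ with bounded local parameters and integer payoffs, one leader can leave at most $O(\log^dT)$ bits in the team's state in $T$ rounds, and some grid teams attain this order. The same limit makes optimal leading possible in time linear in the team size and quasi-polynomial in the horizon. For $d\ge2$, the order of the exponent is optimal under ETH. With no deadline, reaching the optimum is PSPACE-complete to decide, even on a path.

Several questions remain. Our lower bounds use memory one and large constant action sets, and we do not know whether they hold with two actions per agent. The upper bound assumes deterministic followers with a common memory length, so unequal memories and random errors need new arguments. It would also be useful to measure reachable sets in deployed teams, where the constants may be much smaller than those in our proofs.
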